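# Certifying Rooms with Finite Latent Models: Amenability and the Turning Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgrange et al. certify a reinforcement learning policy in a room by learning a finite latent model and bounding the value gap by the model's total-variation transition loss. We determine when this loss can be made small in rooms where each step applies one of finitely many moves from a freely acting group. If the group is amenable, every deterministic stationary policy with finite mean episode length has finite latent models of arbitrarily small loss. If it is not, there is a room in which no finite latent model has a smaller loss per episode than the three-state model that ignores the state.

We then study a guard that wanders on a torus with generic move probabilities, stepping along its heading and turning by a fixed angle $\theta$. Let $H\ge15$ be the mean episode length and $\varepsilon\le1/10$ the permitted loss per episode. In the plane, the smallest latent model has $2^{\Theta(H/\varepsilon)}$ states if $\cos\theta$ is algebraic and $\theta/\pi$ is irrational, and polynomially many states for every other angle. In three dimensions, if $\cos\theta$ is algebraic and $\theta$ is not a multiple of $\pi/2$, no finite model suffices once $H$ is large. Adding a step counter to that room makes the answer $2^{\Theta(H\log(1/\varepsilon))}$.

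## 1 Introduction

We consider the problem of certifying a policy through a finite abstraction of its environment. Delgrange et al. [1] divide an environment into *rooms*, each a Markov decision process (MDP). For each room they learn a policy together with a finite *latent model*, and a planner then composes the policies. Their bounds on the value gap, for one room and for the composed controller, are expressed through the *transition loss* of the latent models. The bounds become informative as this loss approaches zero. In their experiments, the estimated losses lie between $0.32$ and $0.78$.

One may hope that more latent states or better training always brings the loss down. We show that this depends on how things move in the room. As a running example, an agent waits in front of two doors while a guard wanders around. When the doors open, the agent must take the one in the half of the room that does not contain the guard. The optimal policy reads one bit, and four latent states reproduce its value exactly. Yet a model with small transition loss may have to be exponentially large, or may not exist.

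**Framework.** We describe a room by the group generated by its moves. We measure a model by its *episode loss* $\Lambda$, the transition loss accumulated over one episode. The value bound of [1, Thm. 1] is exactly $\Lambda/(1-\gamma)$, where $\gamma$ is the discount factor.

**Case study.** Let the guard be a rigid body on a torus that steps and turns at random, with generic probabilities. Table 1 gives the number of latent states needed for $\Lambda\le\varepsilon$.

| Guard | Turning angle $\theta$ | Smallest latent model |
|---|---|---|
| plane | $\theta/\pi$ rational, or $\cos\theta$ transcendental | $(H/\varepsilon)^{O(1)}$ |
| plane | every other angle | $2^{\Theta(H/\varepsilon)}$ |
| space | $\cos\theta$ algebraic, $\theta\notin\frac\pi2\mathbb Z$ | none, for large $H$ |
| space, with a step counter | as in the previous row | $2^{\Theta(H\log(1/\varepsilon))}$ |

*Table 1. Mean episode length $H\ge15$, loss $\varepsilon\le1/10$. Constants depend on the angle, the step length and the move probabilities.*

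**Contributions.**

1. *A criterion for small loss.* All rooms over a finitely generated group admit arbitrarily small loss exactly when the group is amenable (Thm. 1 and Cor. 1). The positive half holds for deterministic stationary policies with finite mean episode length. It covers any number of planar rigid bodies with finitely many moves.
2. *Rooms where no representation helps.* Under expansion and symmetry hypotheses, and for long enough episodes, the minimum episode loss over all finite models and policies is exactly $1/2$. It is attained by ignoring the state (Thms. 2 and 3). The bound of [1] is then vacuous for every $\gamma\ge1/2$.
3. *Size bounds.* We classify every planar turning angle as polynomial or exponential (Thm. 5) and determine the effect of a step counter in space (Thm. 4). Both exponential bounds are tight up to a constant in the exponent.

**Related work.** Bounds on values in terms of local losses are developed in [2, 3, 4] and extended to policy improvement in [5]. Approximate quotients of Markov chains and their errors are studied in [6, 7]. These works do not determine which losses a finite model of a continuous room can attain. Delimpaltadakis and Gleizer [8] prove rate–distortion lower bounds for abstractions that cover the trajectories of a system. Their notion of accuracy is geometric, and it differs from the loss studied here.

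The qualitative mechanisms behind our criterion come from ergodic theory. Theorem 1 adapts the finite tilings of amenable actions [9, 10], which we construct by Broder's min-wise hashing [11]. Non-amenability and spectral gap are known to obstruct invariant families of partitions, by work of Hjorth [12], Epstein and Tsankov [13], and Ioana [14]. Ioana's work is the closest to Thm. 2: his proof already shows that spectral gap rules out fine, almost invariant partitions for translation actions on connected compact groups. Our Lemma 3 is an explicit linear inequality of this kind, and its linearity is what yields the exact optimum. It uses an agreement-set argument found in Kun and Thom [15, Lem. 4.1], who credit Simon Thomas.

Katok and Stepin [16] relate the speed of finite approximation of a single transformation to its entropy. Each move of our guard has zero entropy. We know of no earlier counterpart of the size bounds in Thms. 4 and 5.

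## 2 Preliminaries

**Episodic MDPs.** The state space is $\mathcal S=X\cup\{s_{\rm exit},s_{\rm reset}\}$, where $X$ is a standard Borel space. The action set is finite, the transition function is $\mathbf P$, and all sets and maps are Borel. The state $s_{\rm exit}$ leads to $s_{\rm reset}$, which ends the episode and leads to the initial distribution $\mathbf I$ on $X$. The objective is to reach $s_{\rm exit}$ before $s_{\rm reset}$. Its value is the expectation of $\gamma^t$, where $t$ is the exit time, with failure counting as zero.

For a stationary policy, let $o(D)$ be the expected number of visits to $D$ in one episode. We call $o(X)$ the *mean episode length*. When it is finite, the stationary distribution is $\xi=o/o(\mathcal S)$.

**Latent models.** A *latent model* consists of a finite set $\bar{\mathcal S}$, an embedding $\phi:\mathcal S\to\bar{\mathcal S}$, a transition function $\bar{\mathbf P}$ and a policy $\bar\pi$ on $\bar{\mathcal S}$. Its *size* is $|\bar{\mathcal S}|$. As in [1], the model is episodic and preserves the objective, so $s_{\rm exit}$ and $s_{\rm reset}$ each have a latent state of their own. The room is run under $\bar\pi\circ\phi$.

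Write $\phi\mathbf P(\cdot\mid s,a)$ for the law of the embedded successor of $s$, and put
$$\mathcal D(s)=\mathbb E_{a\sim\bar\pi(\cdot\mid\phi(s))}\ \tfrac12\big\|\phi\mathbf P(\cdot\mid s,a)-\bar{\mathbf P}(\cdot\mid\phi(s),a)\big\|_1 .$$
The *transition loss* and the *episode loss* are
$$L_{\mathbf P}=\int\mathcal D\,d\xi,\qquad \Lambda=\frac{L_{\mathbf P}}{\xi(s_{\rm reset})}=\int\mathcal D\,do .$$
By [1, Thm. 1], the true and latent initial values differ by at most $\Lambda/(1-\gamma)$. The PAC version in [1, Thm. 2(ii)] is an upper confidence bound on this quantity, so our lower bounds constrain it too. In all our constructions, the latent transitions from the two special states are exact and contribute no loss.

**Groups.** Let $\Gamma$ be generated by a finite set $\Sigma$. A finite nonempty set $F\subseteq\Gamma$ is *$\delta$-invariant* if $|F\triangle Fg|\le\delta|F|$ for all $g\in\Sigma$. The group is *amenable* if such a set exists for every $\delta>0$. Groups with a solvable subgroup of finite index are amenable.

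## 3 Problem Formulation

**Rooms over a group.** In a *room over $\Gamma$*, the group acts freely on $X$, apart from an invariant set that is almost surely never entered. Every successor of $x\in X$ is $s_{\rm exit}$, $s_{\rm reset}$, or $gx$ for a *move* $g\in\Sigma$. The probabilities may depend arbitrarily on $x$ and on the action. This dependence can express walls, collisions and pursuing adversaries.

**Guard rooms.** Suppose that $\Gamma$ preserves a probability measure $\mu$ on $X$. Fix a *zone* $A\subseteq X$ with $\mu(A)=1/2$, a probability vector $(w_g)_{g\in\Sigma}$, and $H>1$. The *guard room* has $\mathbf I=\mu$ and actions $\{0,1\}$. In state $x$ under action $a$:

- with probability $1/H$, the next state is $s_{\rm exit}$ if $a=\mathbf 1_A(x)$, and $s_{\rm reset}$ otherwise;
- with probability $(1-1/H)w_g$, the next state is $gx$.

Under every policy, the restriction of $o$ to $X$ is $H\mu$. We write $p_{\rm exit}$ for the probability that an episode reaches $s_{\rm exit}$.

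**Assumption 1 (Generic probabilities).** In a guard room, the sums $\sum_{g\in S}w_g$ over distinct subsets $S\subseteq\Sigma$ differ by at least some $\omega>0$.

Almost every probability vector satisfies this assumption.

Two small models serve as benchmarks. The *blind model* merges all of $X$ and gives probability $1/(2H)$ to each of the two endings. It has three states and $\Lambda=1/2$. The model with $\phi=\mathbf 1_A$ on $X$ has four states and implements the optimal policy $a=\mathbf 1_A(x)$. Giving it exit probability $1/H$ and reset probability $0$ under that policy makes its value exactly right in every state.

**Example 1 (The ship).** Let $d\in\{2,3\}$, and fix a step length $\ell\in(0,1]$ and an angle $\theta$. The guard has a pose $(z,R)\in X=(\mathbb R^d/\mathbb Z^d)\times SO(d)$, and $\mu$ is uniform. Its moves are the identity, the following maps, and their inverses:

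- the forward step $\mathsf f(z,R)=(z+\ell Re_1,R)$;
- for each coordinate plane, the turn $(z,R)\mapsto(z,RQ)$, where $Q$ rotates that plane by $\theta$.

The zone is $A=\{z_1\in[0,1/2)\}$. Every element of the generated group has the form $(z,R)\mapsto(z+Rv,RQ)$, and we call $|v|$ its *displacement*. A nontrivial element fixes only a null set, so this is a room over that group.

**Problem 1.** Given a guard room, determine the least size $N(H,\varepsilon)$ of a latent model with $\Lambda\le\varepsilon$. The embedding, the latent transitions and the latent policy may all be chosen freely.

## 4 Obtaining Latent Models

A fine grid does not by itself give small loss, because a move generally cuts a cell into pieces that land in different cells. Instead, we describe each state relative to an *anchor* that rarely changes.

**Lemma 1 (Anchors).** Let $\Gamma$ act freely on $X$, let $F$ be $\delta$-invariant, and let $o$ be a finite measure on $X$. There are a map $\alpha:X\to F$ and a set $E$ with $o(E)\le(|\Sigma|+1)\,\delta\,o(X)$ such that the anchor $r(x)=\alpha(x)x$ satisfies
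$$r(gx)=r(x),\qquad \alpha(gx)=\alpha(x)g^{-1}\qquad(x\notin E,\ g\in\Sigma).$$

The latent state records $\alpha(x)$ and a finite description of the surroundings of $r(x)$. While the anchor stays fixed, each move updates this record deterministically.

**Theorem 1.** Consider a room over an amenable group and a deterministic stationary policy $\pi$ with finite mean episode length. For every $\varepsilon>0$, there is a latent model with $\bar\pi\circ\phi=\pi$ on $X$ and $\Lambda\le\varepsilon$.

The group of rigid motions of the plane is solvable, and so are its finite powers. Theorem 1 therefore applies to any number of planar bodies with finitely many rigid moves, however they interact.

## 5 Rooms Where No Latent Model Helps

### 5.1 From the loss to partitions

Fix a guard room. For finite-valued maps $\psi,\psi'$ on $X$, define
$$\operatorname{err}(\psi)=\min_\chi\ \mu\{x:\chi(\psi(x))\ne\mathbf 1_A(x)\},$$
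$$\beta(\psi,\psi')=\min_{(\sigma_g)}\ \mu\{x:\psi'(gx)\ne\sigma_g(\psi(x))\text{ for some }g\in\Sigma\}.$$
Here $\chi$ and the $\sigma_g$ range over all maps on the range of $\psi$. Write $\beta(\psi)=\beta(\psi,\psi)$. The first quantity measures how well $\psi$ predicts the zone. The second measures how well it predicts its own next value. We apply both to the restriction of $\phi$ to $X$.

**Lemma 2.** In a guard room:

(a) Every latent model satisfies $\Lambda\ge\operatorname{err}(\phi)+\frac\omega2(H-1)\beta(\phi)$ and $p_{\rm exit}\le1-\operatorname{err}(\phi)$.

(b) For every $\psi:X\to Z$ with $Z$ finite, there is a latent model of size $2|Z|+2$ that implements the optimal policy and has $\Lambda\le H\big(\beta(\psi)+|\Sigma|\operatorname{err}(\psi)\big)$.

### 5.2 Expansion and symmetry

Consider the following two conditions.

- **(E)** There is $h>0$ such that $\max_{g\in\Sigma}\mu(D\setminus g^{-1}D)\ge h\,\mu(D)(1-\mu(D))$ for every $D\subseteq X$.
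- **(S)** The space $X$ is compact metric and carries a continuous action $(u_s)_{s\in\mathbb R/\mathbb Z}$ that preserves $\mu$ and commutes with the moves. The map $u_{1/2}$ exchanges $A$ and its complement up to a null set.

**Lemma 3.** Under (E) and (S), every finite-valued $\psi$ satisfies $\beta(\psi)\ge\frac h4\big(\frac12-\operatorname{err}(\psi)\big)$.

The inequality does not involve the number of cells. Together with Lemma 2(a), it shows that learning about the zone costs more loss than it saves.

**Theorem 2.** Suppose that a guard room satisfies (E) and (S), and that $H\ge1+8/(\omega h)$. Then every latent model satisfies
$$\Lambda\ \ge\ \frac12+\Big(\frac{\omega h(H-1)}8-1\Big)\max\Big\{0,\ p_{\rm exit}-\frac12\Big\}.$$
In particular, the blind model minimizes $\Lambda$. Every model that implements the optimal policy has $\Lambda\ge\omega h(H-1)/16$.

For $\gamma\ge1/2$, the bound $\Lambda/(1-\gamma)$ is thus at least $1$ for every model. Removing the factor $1/(1-\gamma)$ would still leave an error bound of $1/2$, which one also obtains by guessing that the value is $1/2$.

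**Corollary 1.** If a finitely generated group is not amenable, some guard room over it has minimum episode loss $1/2$. Hence the conclusion of Theorem 1 holds for all rooms over $\Gamma$ if and only if $\Gamma$ is amenable.

**Example 2 (Explicit constants).** Let $X=SO(3)$ with Haar measure, and let $A=\{R:R_{11}\ge0\}$. There are three moves $R\mapsto RQ_i$, where $Q_i$ is the rotation by $\arccos(-3/5)$ about the $i$-th axis. Give them probabilities $1/7$, $2/7$ and $4/7$. Theorem 2 applies with $\omega=1/7$ and $h=1/4$, and therefore for all $H\ge225$.

## 6 Case Studies

We return to the ship of Example 1. Implied constants depend only on $\theta$, $\ell$ and $w$.

**Space.** For angles with algebraic cosine, only multiples of a right angle escape the obstruction.

**Theorem 3.** Let $d=3$ and let $\cos\theta$ be algebraic. If $\theta\in\frac\pi2\mathbb Z$, then $N(H,\varepsilon)$ is finite for all $H>1$ and $\varepsilon>0$. Otherwise (E) and (S) hold. In that case, for all sufficiently large $H$, no finite latent model has $\Lambda<1/2$.

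**A step counter.** The grid world of [1] includes a step counter in its state. To model this, replace $X$ by $X\times\mathbb N$, start at counter value $0$, and let the move $g$ send $(x,t)$ to $(gx,t+1)$. The embedding may now forget information as time passes. This restores finite models, at an exponential price.

**Theorem 4.** Let $d=3$, let $\cos\theta$ be algebraic, and let $\theta\notin\frac\pi2\mathbb Z$. With a step counter, for $H\ge15$ and $0<\varepsilon\le1/10$,
$$N(H,\varepsilon)=2^{\Theta(H\log(1/\varepsilon))}.$$

**The plane.** Without a counter, planar models exist by Theorem 1. Their size depends on the arithmetic of the angle.

**Theorem 5.** Let $d=2$, $H\ge15$ and $0<\varepsilon\le1/10$.

(i) If $\theta/\pi$ is rational, then $N(H,\varepsilon)\le(H/\varepsilon)^{O(1)}$.

(ii) If $\cos\theta$ is transcendental, then $N(H,\varepsilon)=O((H/\varepsilon)^7)$.

(iii) For every other angle, $N(H,\varepsilon)=2^{\Theta(H/\varepsilon)}$.

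All three upper bounds are attained by models that implement the optimal policy.

In case (ii), steps taken at different headings satisfy no integer relation, so a model can round each of them independently. In case (iii), such relations exist. They let the guard perform every term of an exponentially long arithmetic progression of translations in only $O(k)$ moves, where $k$ is proportional to $H/\varepsilon$. A small model that predicts these translations must be nearly periodic along the progression. It then cannot locate the guard. For instance, a planar guard that turns by $\arccos(3/5)$ needs exponentially many latent states.

## 7 Conclusion

The transition loss can fail to certify a policy even when a four-state model has exactly the right values. Among rooms over groups, amenability decides whether small loss is always attainable. For the planar ship, the arithmetic of the turning angle decides whether it is attainable at polynomial size. Guarantees that cover all these rooms with small models must use a different measure of abstraction quality.

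Our lower bounds concern exact dynamics with finitely many moves and deterministic embeddings. They do not cover continuous noise. Our upper bounds show that models with small exact loss exist; they do not show that training finds them or that the estimator of [1] confirms them. The three-dimensional results extend to any angle whose turns have a spectral gap. We do not settle the case of transcendental cosines there.

# Appendix

## A Proofs from Sect. 4

**Proof of Lemma 1.** Take a refining sequence of finite partitions of $X$ that separates points. For each $x$, the finite set $Fx\cup\bigcup_{g\in\Sigma}Fgx$ is separated by all sufficiently late partitions. Fix a partition that separates this set for all $x$ outside a set $E_0$ with $o(E_0)\le\delta\,o(X)$.

Order the cells uniformly at random. Let $\alpha(x)$ be the $f\in F$ for which $fx$ lies in the earliest cell, breaking ties by a fixed order on $F$.

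Let $x\notin E_0$ and $g\in\Sigma$. We have $r(x)=r(gx)$ whenever the earliest point of $Fx\cup Fgx$ belongs to both sets. By freeness, this fails with probability
$$|F\triangle Fg|/|F\cup Fg|\le\delta.$$
Sum over $g$ and integrate over $x$. For some order, the anchors agree for all moves outside a set of measure at most $(|\Sigma|+1)\delta\,o(X)$. Finally, $\alpha(gx)gx=\alpha(x)x$ implies $\alpha(gx)=\alpha(x)g^{-1}$, again by freeness. ∎

**Proof of Theorem 1.** Let $o$ be the occupancy measure of $\pi$, and fix $\delta>0$. Under $\pi$, each $x$ has a probability vector on $\Sigma\cup\{s_{\rm exit},s_{\rm reset}\}$. Round it to a member of a finite $\delta$-net in total variation. Let $\kappa(x)$ consist of this rounded vector and the action $\pi(x)$. The map $\kappa$ takes finitely many values.

Apply Lemma 1 to a $\delta$-invariant set $F$ and the measure $o$. Define
$$\phi(x)=\Big(\alpha(x),\ \big(\kappa(f^{-1}r(x))\big)_{f\in F}\Big).\tag{1}$$
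The entry indexed by $f=\alpha(x)$ is $\kappa(x)$. So $\phi(x)$ determines $\kappa(x)$, and we can choose $\bar\pi$ with $\bar\pi\circ\phi=\pi$.

For a pair $(f,\tau)$, put $\sigma_g(f,\tau)=(fg^{-1},\tau)$ if $fg^{-1}\in F$, and $\sigma_g(f,\tau)=(f,\tau)$ otherwise. Then $\phi(gx)=\sigma_g(\phi(x))$ for all $x\notin E$ and $g\in\Sigma$.

Let $\bar{\mathbf P}$ draw from the rounded vector and apply $\sigma_g$ when it draws $g$. To make the latent model episodic, mix this transition with a reset of probability $\delta$. Then $\mathcal D(x)\le2\delta$ outside $E$, so
$$\Lambda\le(|\Sigma|+3)\,\delta\,o(X).$$
Taking $\delta$ small proves the theorem. ∎

## B Proofs from Sect. 5

Throughout, write $\lambda=1-1/H$.

**Proof of Lemma 2(a).** Fix a cell $C=\{x:\phi(x)=\bar s\}$ and an action $a$. Let $q=\bar{\mathbf P}(\cdot\mid\bar s,a)$. Split the total variation distance from $q$ into the contribution of the two special states and that of the remaining latent states.

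On the special states, $\phi\mathbf P(\cdot\mid x,a)$ takes one of two values, according to whether $x\in A$. These values are at $\ell^1$ distance $2/H$. By the triangle inequality, the integral of their contribution over $C$ is at least
$$H^{-1}\min\{\mu(C\cap A),\mu(C\setminus A)\}.$$

On the remaining states, the true law is $\lambda\nu_x$, where $\nu_x$ places mass $w_g$ on $\phi(gx)$ for each $g$. Suppose that the tuples $(\phi(gx))_g$ and $(\phi(gy))_g$ differ. Then some latent state is reached from $x$ and from $y$ by different subsets of $\Sigma$. Assumption 1 gives $\|\nu_x-\nu_y\|_1\ge2\omega$.

Hence at most one tuple has $\lambda\nu_x$ at $\ell^1$ distance less than $\lambda\omega$ from the corresponding part of $q$. Every other tuple contributes at least $\lambda\omega/2$. The integral of this contribution over $C$ is therefore at least $\lambda\omega/2$ times the measure of the points of $C$ that do not have the most frequent tuple.

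Neither lower bound depends on $a$. Averaging over actions and summing over cells gives
$$\int\mathcal D\,d\mu\ \ge\ \frac{\operatorname{err}(\phi)}H+\frac{\lambda\omega}2\,\beta(\phi).\tag{2}$$
Multiplying by $H$ proves the first claim. For the second, the state from which the episode ends has law $\mu$. Thus
$$p_{\rm exit}\le\sum_C\max\{\mu(C\cap A),\mu(C\setminus A)\}=1-\operatorname{err}(\phi).\qquad∎$$

If successors are embedded by a different map $\phi'$, the same proof gives (2) with $\beta(\phi,\phi')$ in place of $\beta(\phi)$.

**Proof of Lemma 2(b).** Choose optimal $\chi$ and $(\sigma_g)$ for $\psi$, and put $\phi(x)=(\psi(x),\mathbf 1_A(x))$. In latent state $(y,b)$, play $b$. With probability $1/H$, end the episode as the room would if $\mathbf 1_A(x)=b$. With probability $\lambda w_g$, go to $(\sigma_g(y),\chi(\sigma_g(y)))$.

This transition is exact at $x$ unless some $\sigma_g$ errs at $x$, or $\chi$ errs at some $gx$. Since the moves preserve $\mu$, these states have measure at most $\beta(\psi)+|\Sigma|\operatorname{err}(\psi)$. ∎

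**Proof of Lemma 3.** Write $\beta=\beta(\psi)$. The claim is immediate if $\beta\ge h/8$, so assume $\beta<h/8$. Let $E$ be the error set of optimal maps $\sigma_g$. Define
$$D_s=\{x:\psi(x)=\psi(u_sx)\},\qquad c(s)=\mu(D_s).$$
We have $c(s)=\sum_C\mu(C\cap u_s^{-1}C)$, summed over the cells of $\psi$. This is continuous in $s$, as one sees by approximating each $\mathbf 1_C$ in $L^2$ by continuous functions. Also, $c(0)=1$.

If $x\in D_s$ and $x,u_sx\notin E$, then for every move $g$,
$$\psi(gx)=\sigma_g(\psi(x))=\sigma_g(\psi(u_sx))=\psi(gu_sx)=\psi(u_sgx).$$
So $gx\in D_s$. Consequently $\mu(D_s\setminus g^{-1}D_s)\le2\beta$, and (E) gives
$$c(s)(1-c(s))\le2\beta/h<1/4.$$
Thus $c$ never equals $1/2$. By continuity it stays above $1/2$, and therefore $1-c(s)\le4\beta/h$ for all $s$.

For almost every $x\in D_{1/2}$, any predictor $\chi$ errs at $x$ or at $u_{1/2}x$. Hence $2\operatorname{err}(\psi)\ge1-4\beta/h$, which implies the claim. ∎

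**Proof of Theorem 2.** Lemmas 2(a) and 3 give
$$\Lambda\ge\frac12+\Big(\frac{\omega h(H-1)}8-1\Big)\Big(\frac12-\operatorname{err}(\phi)\Big).$$
The first parenthesis is nonnegative. The second is at least $\max\{0,p_{\rm exit}-1/2\}$. ∎

**From spectral gap to (E).** Suppose that for some constant $K$ and all $G\in L^2(\mu)$,
$$\Big\|G-\int G\,d\mu\Big\|_2\le K\max_{g\in\Sigma}\|G\circ g-G\|_2.\tag{3}$$
Taking $G=\mathbf 1_D$ gives (E) with $h=1/(2K^2)$.

**Proof of Corollary 1.** Let $\Gamma$ act by shifts on $X=(\mathbb R/\mathbb Z)^\Gamma$ with the product uniform measure. The action is free on the invariant conull set of points with distinct coordinates. Bernoulli shifts of non-amenable groups have no almost invariant vectors in $L^2_0$ [17], which is (3).

Let $A=\{x:x_e\in[0,1/2)\}$, and let $u_s$ add $s$ to every coordinate. Then (S) holds. Choose generic move probabilities and a large $H$, and apply Theorem 2. Every policy in this room has $\Lambda\ge1/2$ in every model, so the conclusion of Theorem 1 fails. ∎

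**Verification of Example 2.** By [18], the average of the six rotations $Q_i^{\pm1}$ has norm at most $\sqrt5/3$ on $L_0^2(S^2)$. Every nontrivial irreducible representation of $SO(3)$ occurs in that space, so the same bound holds on $L^2_0(SO(3))$. Writing $g_i$ for the three moves, we obtain
$$\frac13\sum_i\mu(D\setminus g_i^{-1}D)\ge\Big(1-\frac{\sqrt5}3\Big)\mu(D)(1-\mu(D)).$$
Since $1-\sqrt5/3>1/4$, condition (E) holds with $h=1/4$. For (S), let $u_s$ be left multiplication by the rotation through $2\pi s$ about the third axis.

## C Proofs from Sect. 6

### C.1 The ship in space

We use the following theorem [19; 20, Thm. 1.2]. If a finite symmetric set of matrices with algebraic entries generates a dense subgroup of $SO(3)$, then its averaging operator has norm less than $1$ on $L_0^2(SO(3))$.

**Proof of Theorem 3.** If $\theta\in\frac\pi2\mathbb Z$, the translations form an abelian subgroup of finite index. Theorem 1 applies.

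Otherwise, the three turns have the same order, which lies outside $\{1,2,4\}$, and their axes are perpendicular. Every proper closed subgroup of $SO(3)$ lies in a conjugate of $O(2)$, of the octahedral group, or of the icosahedral group. The first has only one axis of order greater than two. In the other two, the only orders outside $\{1,2,4\}$ are $3$ and $5$, and no two axes of the same such order are perpendicular.

The turns therefore generate a dense subgroup. The average of the turns and their inverses has norm $\varrho<1$ on $L^2_0(SO(3))$.

We prove (3). Let $\delta=\max_g\|G\circ g-G\|_2$ and $\bar G(z)=\int G(z,R)\,dR$. Applying the spectral gap for each fixed $z$ gives
$$\|G-\bar G\|_2\le\frac{\delta}{1-\varrho},\qquad\text{hence}\qquad\|\bar G\circ\mathsf f-\bar G\|_2\le\delta+\frac{2\delta}{1-\varrho}.$$
Let $b_m$ be the Fourier coefficients of $\bar G$. Since $Re_1$ is uniform on the sphere,
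$$\|\bar G\circ\mathsf f-\bar G\|_2^2=2\sum_{m\in\mathbb Z^3\setminus\{0\}}|b_m|^2\Big(1-\frac{\sin(2\pi\ell|m|)}{2\pi\ell|m|}\Big)\ge c_\ell\,\Big\|\bar G-\int G\,d\mu\Big\|_2^2$$
for a constant $c_\ell>0$. The triangle inequality now gives (3), and so (E).

Condition (S) holds with $u_s(z,R)=(z+se_1,R)$. Theorem 2 completes the proof. ∎

### C.2 The step counter

**Lemma 4 (Counting patterns).** For the ship, let $J$ be a finite nonempty set of group elements of displacement at most $L$. As $x$ varies, the pattern $(\mathbf 1_A(gx))_{g\in J}$ takes $O\big((|J|(L+1))^{d+1}\big)$ values.

*Proof.* Represent $z_1$ in $[0,1)$. Before reduction modulo $1$, the first position coordinate of $g(z,R)$ is $z_1+\langle R^{\mathsf T}e_1,v_g\rangle$. This is linear in $(z_1,R^{\mathsf T}e_1)\in\mathbb R^{d+1}$. Comparing it with $O(L+1)$ multiples of $1/2$ determines $\mathbf 1_A(gx)$. An arrangement of $m$ hyperplanes in $\mathbb R^{d+1}$ has $O(m^{d+1})$ faces. ∎

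**Proof of Theorem 4, upper bound.** Let $T=\lceil H\ln(1/\varepsilon)\rceil$. Write $\Sigma^m$ for the set of products of $m$ moves, which contains the identity. For $t\le T$, put
$$\phi(x,t)=\Big(t,\ (\mathbf 1_A(gx))_{g\in\Sigma^{T-t}}\Big).$$
Merge all states with $t>T$ and treat them as in the blind model.

For $t\le T$, the latent state determines $\mathbf 1_A(x)$ and the latent successor under every move. These steps have no loss. The later steps contribute $\lambda^{T+1}/2\le\varepsilon$. By Lemma 4, the model has $2^{O(T)}$ states.

**Lower bound.** Consider a model of size $N$ with $\Lambda\le\varepsilon$. Put $\phi_t=\phi(\cdot,t)$ and $\beta_t=\beta(\phi_t,\phi_{t+1})$. The occupancy at counter value $t$ is $\lambda^t\mu$, so (2) gives
$$\sum_{t\ge0}\lambda^t\Big(\frac{\operatorname{err}(\phi_t)}H+\frac{\lambda\omega}2\beta_t\Big)\le\varepsilon .$$
Now let $T$ be the largest integer with $\lambda^T\ge\sqrt\varepsilon$. Since $\ln(1/\lambda)\le1/(H-1)$, we have
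$$T\ge\tfrac12(H-1)\ln(1/\varepsilon)-1\ge H.$$
It follows that
$$\sum_{t=1}^T\operatorname{err}(\phi_t)\le H\sqrt\varepsilon\le\frac T3,\qquad \sum_{t=0}^{T-1}\beta_t\le\frac{2\sqrt\varepsilon}\omega\le\frac1\omega.\tag{4}$$

Draw $x\sim\mu$, and set $Y_t=\phi_t(x)$ and $Z_t=(\phi_t(gx))_{g\in\Sigma}$. Let $\operatorname{Ent}$ denote Shannon entropy in nats. The identity is a move, so $Z_t$ determines $Y_t$. Every distribution $\nu$ satisfies $\operatorname{Ent}(\nu)\ge1-\max_i\nu_i$. Applying this conditionally on $Y_t$, and then using Lemma 3, gives
$$\operatorname{Ent}(Z_t)\ge\operatorname{Ent}(Y_t)+\beta(\phi_t)\ge\operatorname{Ent}(Y_t)+\frac h4\Big(\frac12-\operatorname{err}(\phi_t)\Big).$$
On the other hand, $Y_t$ predicts $Z_{t+1}$ with error probability $\beta_t$. The binary entropy of $\beta_t$ is at most $2\sqrt{\beta_t}$, so Fano's inequality gives
$$\operatorname{Ent}(Z_{t+1})\le\operatorname{Ent}(Y_t)+2\sqrt{\beta_t}+|\Sigma|\,\beta_t\ln N .$$
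Combine the first inequality at $t+1$ with the second, and sum over $0\le t<T$. The entropies telescope. By (4) and Cauchy–Schwarz,
$$\frac{hT}{24}\le\Big(1+\frac{|\Sigma|}\omega\Big)\ln N+2\sqrt{T/\omega}.$$
Thus $\ln N=\Omega(T)$ when $T$ exceeds a constant. For bounded $T$, the same holds because $N\ge3$. ∎

### C.3 The plane: upper bounds

Identify the plane with $\mathbb C$ and the heading $R$ with a unit complex number. Put $\zeta=e^{i\theta}$. The three cases of Theorem 5 say, respectively, that $\zeta$ is a root of unity, is transcendental, or is algebraic but not a root of unity.

Let $\mathsf r$ be the turn. For $v\in\mathbb Z[\zeta,\zeta^{-1}]$ and $j\in\mathbb Z$, define
$$[v,j](z,R)=(z+\ell v\zeta^jR,\ \zeta^jR).$$
Then
$$[v,j]\,\mathsf r^{\pm1}=[v,j\pm1],\qquad [v,j]\,\mathsf f^{\pm1}=[v\pm\zeta^{-j},j].\tag{5}$$

Fix a positive integer $k$. Suppose that a finite nonempty set $W\subset\mathbb Z[\zeta,\zeta^{-1}]$ satisfies
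$$|(W\pm\zeta^{-j})\setminus W|\le|W|/k\qquad(0\le j<k).\tag{6}$$
By (5), the set $F=\{[v,j]:v\in W,\ 0\le j<k\}$ is $(2/k)$-invariant. If $\zeta$ has finite order at most $k$, then $F$ is even exactly invariant under turns. Since $|\Sigma|\le5$, Lemma 1 with $o=\mu$ provides anchors with $\mu(E)\le12/k$.

**Algebraic $\zeta$.** Let $D$ be the degree of $\zeta$, and put
$$W_n=\Big\{\sum_{j=0}^{k-1}n_j\zeta^{-j}:\ n_j\in\mathbb Z,\ \sum_j|n_j|\le n\Big\}.$$
Multiplication by $\zeta^{-1}$ is a rational matrix in the basis $1,\zeta,\dots,\zeta^{D-1}$. So there is an integer $b\ge2$, depending only on $\zeta$, such that each $b^k\zeta^{-j}$ with $0\le j<k$ has integer coordinates of absolute value at most $b^{2k}$. Hence
$$|W_n|\le(2nb^{2k}+1)^D.$$
For a large enough integer constant $C$, this gives $|W_{Ck^2}|\le2^{Ck}\le(1+1/k)^{Ck^2}$. Some $n<Ck^2$ therefore satisfies $|W_{n+1}|\le(1+1/k)|W_n|$. The set $W=W_n$ satisfies (6).

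We have $|F|=2^{O(k)}$. If $\zeta$ has finite order $q$, then $|W_n|\le(2n+1)^q$, so $|F|=k^{O(1)}$. All elements of $F$ and their inverses have displacement $O(k^2)$.

Let $\psi$ be the map (1) with $\kappa=\mathbf 1_A$. It has $\operatorname{err}(\psi)=0$ and $\beta(\psi)\le12/k$. By Lemma 4, it takes $(k|F|)^{O(1)}$ values. Lemma 2(b) with $k=\lceil12H/\varepsilon\rceil$ proves (i) and the upper bound in (iii).

**Transcendental $\zeta$.** Take
$$W=\Big\{\sum_{i=0}^{k-1}n_i\zeta^{-i}:\ n_i\in\{0,\dots,k-1\}\Big\}.$$
Coefficients in such expansions are unique, so (6) holds. For $x=(z,R)$, write $\alpha(x)=[\sum_in_i\zeta^{-i},j]$ and $r(x)=(z_0,R_0)$. Then
$$\operatorname{Re}z=\operatorname{Re}z_0-\sum_in_i\,\ell\operatorname{Re}(\zeta^{-i}R_0)\pmod1 .$$

Put $q=k^3$, and round the quantities in this formula as follows:

- $\hat R$ is a $q$-th root of unity nearest to $R_0$;
- $\hat s_i$ is $\ell\operatorname{Re}(\zeta^{-i}\hat R)$ rounded down to a multiple of $1/q$;
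- $\hat z_0$ is $\operatorname{Re}z_0$ rounded down to a multiple of $1/q$.

Define
$$\hat z=\hat z_0-\sum_in_i\hat s_i\pmod1,\qquad \psi(x)=(j,\hat R,\hat z).$$
This map takes at most $kq^2=k^7$ values.

Outside $E$, a move $g$ fixes the anchor and replaces $\alpha(x)$ by $\alpha(x)g^{-1}$. By (5), the turn $\mathsf r^{\pm1}$ changes only $j$, to $j\mp1$. By (5) and uniqueness of coefficients, the step $\mathsf f^{\pm1}$ changes only $n_j$, to $n_j\mp1$. It thus changes $\hat z$ to $\hat z\pm\hat s_j$. Both updates are functions of $\psi(x)$, so $\beta(\psi)\le12/k$.

Each $\hat s_i$ is within $(\pi+1)/q<5/q$ of $\ell\operatorname{Re}(\zeta^{-i}R_0)$. So $\hat z$ is within $6k^2/q=6/k$ of $\operatorname{Re}z$ on the circle. Predicting the zone from $\hat z$ gives $\operatorname{err}(\psi)\le24/k$.

Lemma 2(b) yields a model with $2k^7+2$ states and $\Lambda\le132H/k$. This proves (ii). ∎

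### C.4 The plane: the exponential lower bound

Assume that $\zeta$ is algebraic and not a root of unity. The first lemma is a form of the exponential distortion familiar from Baumslag–Solitar groups.

**Lemma 5 (Long progressions of short words).** There are $c,C>0$ with the following property. For every sufficiently large integer $k$, there are an integer $n\ge2^{ck}$ and $v\in\mathbb Z[\zeta]$ such that $|v-1/n|\le1/n^2$, and such that for every $j\in\mathbb Z$, the element $[jv,0]$ is a product of at most $Ck+2|j|/n$ moves.

*Proof.* Let $\Phi\in\mathbb Z[t]$ be the minimal polynomial of $\zeta$, of degree $D$. The real vector space $V=\mathbb R[t]/(\Phi)$ has dimension $D$ and contains $\mathbb Q(\zeta)=\mathbb Q[t]/(\Phi)$.

For $y\in V$, let $\|y\|$ be the least $\ell^1$ coefficient norm of a real representative of degree less than $k$. This is a norm on $V$. Since $|\zeta|=1$, it satisfies $|y(\zeta)|\le\|y\|$. Let $\mathcal L\subset V$ be the additive group represented by integer polynomials of degree less than $k$.

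*Step 1: the norm bounds the number of moves.* Let $y\in\mathcal L$ have an integer representative $P$ of degree less than $k$. An optimal real representative has the form $P-\Phi Q$ with $\deg Q<k-D$. Rounding the coefficients of $Q$ gives an integer representative $P'$ of degree less than $k$ with
$$\|P'\|_1\le\|y\|+k\|\Phi\|_1.$$
To realize $[y(\zeta),0]$, visit the headings $R,\zeta R,\dots,\zeta^{k-1}R$ in turn. At each, take the signed number of steps given by the corresponding coefficient of $P'$. Then turn back. This uses at most $\|y\|+Ck$ moves, where $C=\|\Phi\|_1+2$.

*Step 2: the group $\mathcal L$ is exponentially dense.* There is an absolute value on $\mathbb Q(\zeta)$ with $|\zeta|_*>1$. If $\zeta$ is not an algebraic integer, a non-archimedean one exists. Otherwise, Kronecker's theorem provides a conjugate of modulus greater than one.

Fix $m$ with $|\zeta^m|_*\ge2$, and put $K=\lfloor(k-D)/m\rfloor$. The $2^K$ sums
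$$\sum_{i=0}^{K-1}b_it^{mi},\qquad b_i\in\{0,1\},$$
are distinct in $V$. Indeed, in any nontrivial difference evaluated at $\zeta$, the leading term dominates the others under $|\cdot|_*$.

All these sums lie in the ball of radius $K$ for the norm $\|y\|'=\max_{0\le i<D}\|t^iy\|$. By comparing volumes, a $\delta$-separated subset of this ball has at most $(3K/\delta)^D$ points when $\delta\le K$. Put $\delta=4K2^{-K/D}$. For large $k$, two of the sums then have a nonzero difference $y$ with $\|y\|'\le\delta$.

The elements $y,ty,\dots,t^{D-1}y$ belong to $\mathcal L$. They form a basis of the field $\mathbb Q(\zeta)$ over $\mathbb Q$, and hence a basis of $V$ over $\mathbb R$. Rounding coordinates in this basis shows that every point of $V$ is within $D\delta$ of $\mathcal L$.

*Step 3: choosing $v$.* Put $n=\lfloor(D\delta)^{-1/2}\rfloor$, which is at least $2^{ck}$ for a suitable $c>0$ and large $k$. Choose $v\in\mathcal L$ with $\|v-1/n\|\le1/n^2$. Then $\|jv\|\le2|j|/n$. Identifying $v$ with $v(\zeta)$ and applying Step 1 proves the lemma. ∎

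**Lemma 6 (Predictable words are nearly periodic).** Let $a_0,\dots,a_{2M-1}$ be a word over an alphabet of size $N\le M/8$. Let $\sigma_j$, for $|j|<2M$, be maps on the alphabet. Call a pair $(i,i')$ *bad* if $a_{i'}\ne\sigma_{i'-i}(a_i)$, and suppose that at most a $1/128$ fraction of the $4M^2$ pairs are bad. For $0\le m\le M$, put
$$\Delta(m)=\frac1M\,\#\{0\le i<M:a_i\ne a_{i+m}\}.$$
Then there is an integer $1\le p\le2N$ such that $\Delta(m)\le1/8$ for every multiple $m$ of $p$ in $[0,M]$.

*Proof.* There are at most $M^2/32$ bad pairs. Suppose that $i,i'<M$ satisfy $a_i=a_{i+m}$ and $a_{i'}\ne a_{i'+m}$. Then $(i,i')$ or $(i+m,i'+m)$ is bad. Counting these pairs gives $\Delta(m)(1-\Delta(m))\le1/16$. Hence
$$\Delta(m)\le1/2\quad\Longrightarrow\quad\Delta(m)\le1/8.\tag{7}$$

Call $i$ *reliable* if it is the first entry of at most $M/4$ bad pairs. At most $M/8$ indices are unreliable. So some letter has at least $7M/(8N)$ reliable occurrences in $[0,M)$. Since $M\ge8N$, two of these, say $i$ and $i+p$, are at distance $p\le2N$.

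For $i'<M$, we have $a_{i'}=a_{i'+p}$ unless $(i,i')$ or $(i+p,i'+p)$ is bad. Thus $\Delta(p)\le1/2$, and (7) gives $\Delta(p)\le1/8$.

Finally, suppose that $\Delta(m)\le1/8$ and $m+p\le M$. Comparing $a_i$ with $a_{i+p}$, and $a_{i+p}$ with $a_{i+p+m}$, gives
$$\Delta(m+p)\le\Delta(p)+\Delta(m)+p/M\le1/2.$$
By (7), $\Delta(m+p)\le1/8$. Induction completes the proof. ∎

**Proof of the lower bound in Theorem 5(iii).** Consider a model of size $N$ with $\Lambda\le\varepsilon$. Lemma 2(a) gives
$$\operatorname{err}(\phi)\le\frac1{10},\qquad \beta:=\beta(\phi)\le\frac{4\varepsilon}{\omega H}.$$
Put $k=\lfloor c_1H/\varepsilon\rfloor$, where the constant $c_1>0$ is fixed below. We may assume that $k$ is large, since for bounded $H/\varepsilon$ the claim follows from $N\ge3$. Take $n\ge4$ and $v$ from Lemma 5. We show that $N>n/160$, which proves the bound. Suppose instead that $N\le n/160$.

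*Predicting the progression.* Put $U=[v,0]$ and $M=\lceil4n/\ell\rceil$, so that $M\ge8N$. For $|j|<2M$, the map $U^j=[jv,0]$ is a product of at most $C_1k$ moves, where $C_1$ depends only on $\zeta$ and $\ell$. Compose the optimal predictors $\sigma_g$ along such a product to obtain a map $\sigma_j$. Since the moves preserve $\mu$,
$$\mu\{x:\phi(U^jx)\ne\sigma_j(\phi(x))\}\le C_1k\beta .$$
Choose $c_1$ so that the right side is at most $1/(15\cdot128)$.

For each $x$, consider the word $a_i=\phi(U^ix)$ with $0\le i<2M$. The expected fraction of bad pairs is at most $1/(15\cdot128)$. By Markov's inequality, the hypothesis of Lemma 6 holds outside a set of measure $1/15$.

The condition $|\operatorname{Re}R|\ge1/2$ holds on a set of measure $2/3$. Let $X'$ be the set of $x=(z,R)$ that satisfy both this condition and the hypothesis of Lemma 6. Then $\mu(X')\ge3/5$.

*A near-period that exchanges the two halves.* Fix $x\in X'$ and take $p\le2N$ from Lemma 6. Each application of $U$ increases $\operatorname{Re}z$ by $b=\ell\operatorname{Re}(vR)$, and
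$$\frac{\ell}{4n}\le|b|\le\frac2n.$$
Let $m$ be the largest multiple of $p$ with $m|b|\le1/2$. Then $m\le M$, and $mb$ is within $p|b|\le4N/n$ of $1/2$ modulo $1$.

Let $Y$ be the set of states whose first position coordinate is within $4N/n$ of $0$ or $1/2$. It has measure at most $16N/n\le1/10$. If $U^ix\notin Y$, then exactly one of $U^ix$ and $U^{i+m}x$ lies in $A$.

*Counting errors.* Let $\chi$ be an optimal predictor of the zone. By Lemma 6, at least $7M/8$ indices $i<M$ satisfy $a_i=a_{i+m}$. For each of them with $U^ix\notin Y$, the predictor errs at $U^ix$ or at $U^{i+m}x$. Each index belongs to at most two of the pairs $\{i,i+m\}$. So for $x\in X'$,
$$2\,\#\{0\le i<2M:\chi\text{ errs at }U^ix\}\ \ge\ \frac{7M}8-\#\{0\le i<M:U^ix\in Y\}.$$
Integrate over $X'$, and extend the integrals of the two nonnegative counts to all of $X$. Since $U$ preserves $\mu$,
$$4\operatorname{err}(\phi)\ \ge\ \frac78\cdot\frac35-\frac1{10}\ =\ \frac{17}{40}.$$
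This contradicts $\operatorname{err}(\phi)\le1/10$. Hence $N>n/160\ge2^{ck}/160$, and $N=2^{\Omega(H/\varepsilon)}$. ∎
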